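# Decidable Languages for All First-Order Rewritable $\mathcal{ALCF}$ Ontologies Are coNP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang, You, Feng and Jiang showed that tractable ontology mediated query answering has no most expressive language. Their counterexamples are abstract ontologies, so the tractable part of a standard description logic might still have one. We settle this for $\mathcal{ALCF}$, that is, $\mathcal{ALC}$ with functional roles, under the unique name assumption and over all data and query schemas that contain certain fixed symbols. If a language with decidable syntax and decidable query answering expresses all first-order rewritable $\mathcal{ALCF}$ TBoxes, then one of its theories makes an acyclic conjunctive query coNP-hard in data complexity. This bound is tight. Consequently, no description logic containing $\mathcal{ALCF}$ has a universal first-order rewritable, AC$^0$ or Datalog$(\ne)$-rewritable fragment, and a logic between $\mathcal{ALCF}$ and $\mathcal{SHIQ}$ has a universal PTIME fragment iff P = NP. On the positive side, for conjunctive queries, a single first-order rewritable language suffices if functional roles are dropped or a computable locality bound is fixed.

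## Introduction

In ontology mediated query answering (OMQA), a query is evaluated over a database together with a logical theory. For expressive description logics (DLs) this is coNP-complete in data complexity, which has motivated many tractable fragments. Each fragment excludes some ontologies that are harmless. One would like a fragment that excludes none of them, even if they must first be reformulated.

Zhang et al. (2020) call a language *universal* for a family if it is the most expressive member. They proved that the first-order rewritable languages, and those with data complexity in AC$^0$ or PTIME, have no universal member. Their proof adds to a given language an abstract ontology that compares the size of the database with a rapidly growing function of the query. It does not show that any ontology written in a DL is missing. For users of DLs, the question thus remains: can one tractable language express all the tractable ontologies *of a given DL*?

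Several earlier results come close. Calvanese et al. (2013) showed that certain DL-Lite logics lose first-order rewritability when standard constructors are added. Lutz and Wolter (2017) simulated arbitrary coNP problems in $\mathcal{ALCF}$. They also proved it undecidable whether an $\mathcal{ALCF}$ TBox has PTIME query answering, and Bienvenu et al. (2014) did the same for first-order rewritability of a single $\mathcal{ALCF}$-mediated query. Undecidability, however, does not exclude a universal language. Boundedness of Datalog programs is undecidable (Gaifman et al. 1993), yet nonrecursive Datalog expresses exactly the bounded ones. Bourgaux et al. (2021) do exclude an effective language, but for the class of all decidable homomorphism-closed queries.

We show that the impossibility already occurs inside $\mathcal{ALCF}$, and we determine the exact price of universality. We make the unique name assumption, and our lower bounds hold over all schemas that contain two fixed ones, $\mathscr D_0$ for data and $\mathscr Q_0$ for queries. Every decidable language that expresses the first-order rewritable $\mathcal{ALCF}$ TBoxes has coNP-hard data complexity, so it is no easier than $\mathcal{ALCF}$ itself. The TBoxes responsible have two functional roles and no inverse roles. They are first-order rewritable for all unions of conjunctive queries, with no symbol hidden from the data or the queries. We also show that the locality approach of Zhang et al. cannot reach all of these TBoxes. Conversely, for conjunctive queries, the lower bound disappears if a computable locality bound is fixed or functional roles are removed.

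## Preliminaries

**Databases and Queries.** A *schema* is a finite set of unary and binary relation symbols. An *instance* is a set of facts, and a *database* is a finite nonempty instance. We write $adom(D)$ for the set of constants of $D$, and $D|_Y$ for the set of its facts that use only constants in $Y$. Homomorphisms may move constants unless we say otherwise.

Queries are boolean and may contain constants. The set of constants of $q$ is $const(q)$, and $\|q\|$ is the length of $q$. CQ, ACQ and UCQ are the classes of conjunctive queries, acyclic conjunctive queries and positive existential queries. Adding inequalities to UCQ gives $\exists^+\mathrm{FO}(\ne)$. FO$(+,\times)$ is first-order logic with built-in arithmetic, and Datalog$(\ne)$ is Datalog with inequalities.

**Description Logics.** $\mathcal{ALC}$ concepts are built from unary symbols, $\top$ and $\bot$ by $\neg,\sqcap,\sqcup,\exists R.C$ and $\forall R.C$, where $R$ is a binary symbol, or *role*. An $\mathcal{ALCF}$ TBox is a finite set of inclusions $C\sqsubseteq C'$ and assertions $\mathrm{func}(R)$, which say that $R$ is a partial function. $\mathcal{ALCI}$ has inverse roles instead of these assertions, and $\mathcal{SHIQ}$ extends both logics. For a word $\pi=R_1\cdots R_k$, we abbreviate $\exists R_1.\cdots\exists R_k.C$ by $\exists\pi.C$, and likewise for $\forall$.

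We write $D\cup\mathcal T\vDash q$ if $q$ holds in every model of $\mathcal T$ that contains $D$. Distinct constants denote distinct elements. By Glimm et al. (2008), this relation is decidable for $\mathcal{SHIQ}$ TBoxes and UCQs. Their nondeterministic algorithm for its complement runs in polynomial time once $\mathcal T$ and $q$ are fixed.

**Monotone Problems.** For bit strings of equal length, $w\le w'$ is the bitwise order. A problem $K\subseteq\{0,1\}^*$ is *monotone* if it is closed upwards under $\le$. Examples are majority, bipartite perfect matching and the coNP-complete problem of non-3-colourability, with graphs given by their edge indicators.

A *monotone projection* is a polynomial-time map $w\mapsto D_w$ of the following form. For each length $k$ there are a fixed database and $k$ further distinct facts over its constants. The database $D_w$ is obtained by adding the $i$-th of these facts for each $i$ with $w_i=1$.

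## Description Logics as Languages in OMQA

We first recall the framework of Zhang et al. (2020). Fix a data schema $\mathscr D$, a query schema $\mathscr Q$ and a class $\mathcal Q$ of queries.

**Definition 1.** An *OMQA[$\mathcal Q$]-ontology* over $(\mathscr D,\mathscr Q)$ is a set $O$ of pairs $(D,q)$, where $D$ is a $\mathscr D$-database, $q\in\mathcal Q$ is a $\mathscr Q$-query and $const(q)\subseteq adom(D)$. Among such pairs, $O$ must be closed under conjunction of queries, implication of queries, and injective homomorphisms of databases that fix $const(q)$.

If $(D,q)\in O$, we call $D$ a *support* of $q$. Given a *bound function*, that is, a computable $\ell:\mathbb N\to\mathbb N$ with $\ell(k)\ge k$, the ontology is *$\ell$-local* if every support of a query $q$ contains a support with at most $\ell(\|q\|)$ constants.

**Definition 2.** An *OMQA[$\mathcal Q$]-language* is a pair $\mathcal L=(T,M)$, where $T$ is a decidable set of theories and $M$ assigns an ontology to each theory. The language is

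1. *decidable* if $(D,q)\in M(t)$ can be decided from $t$, $D$ and $q$;
2. *$\mathcal C$-rewritable*, for a query class $\mathcal C$, if from $t$ and $q$ one can compute a query in $\mathcal C$ that defines the supports of $q$ in $M(t)$;
3. *$\mathcal K$-compilable*, for a complexity class $\mathcal K$, if from $t$ and $q$ one can compute a $\mathcal K$-algorithm that recognizes these supports.

A member of a family of languages is *universal* for it if it defines every ontology that some member defines.

All rewritable and compilable languages considered below are decidable. A TBox $\mathcal T$ defines the ontology $[\![\mathcal T]\!]^{\mathcal Q}_{\mathscr D,\mathscr Q}$, consisting of the pairs $(D,q)$ as above with $D\cup\mathcal T\vDash q$.

**Definition 3.** A language *expresses* $\mathcal T$ if one of its theories defines $[\![\mathcal T]\!]^{\mathcal Q}_{\mathscr D,\mathscr Q}$. It is a *fragment* of a DL $\mathcal H$ if each of its ontologies is defined by an $\mathcal H$ TBox.

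A TBox $\mathcal T$ is *$\ell$-local* if $[\![\mathcal T]\!]^{\mathrm{UCQ}}_{\mathscr D,\mathscr Q}$ is $\ell$-local for **all** schemas $\mathscr D$ and $\mathscr Q$. It is *local* if this holds for some bound function $\ell$. It is *FO-rewritable* if, for all schemas, the language with the single theory $\mathcal T$ is FO-rewritable for UCQs.

A fragment may thus have a syntax of its own. The next lemma is an effective form of Proposition 3 of Zhang et al. (2020).

**Lemma 1.** *Suppose we are given a decision procedure for an ontology, a query $q$, and a number $s$ such that every support of $q$ contains one with at most $s$ constants. Then we can compute an $\exists^+\mathrm{FO}(\ne)$-sentence that defines the supports of $q$. In particular, every local $\mathcal{ALCF}$ TBox is FO-rewritable.*

*Proof.* List the supports with at most $s$ constants, up to renaming of the constants outside $const(q)$. For each of them, write a sentence saying that it maps into the database by an injective homomorphism fixing $const(q)$. Take the disjunction. ∎

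## Nonexistence for Description Logics

Let $\mathscr Q_0=\{R,G\}$. Let $\mathscr D_0$ consist of the roles $R,F,G$, a unary symbol $B$, and finitely many unary symbols $L_\lambda$ specified below. For $n\ge0$, define the acyclic query
$$q_n=\exists z\,\exists z_0\cdots\exists z_{n+1}\,\big(R(z,z_0)\wedge G(z_0,z_1)\wedge\dots\wedge G(z_n,z_{n+1})\big).$$

**Theorem 2.** *Let $\mathscr D\supseteq\mathscr D_0$, $\mathscr Q\supseteq\mathscr Q_0$ and $\mathrm{ACQ}\subseteq\mathcal Q\subseteq\mathrm{UCQ}$. Let $\mathcal L=(T,M)$ be a decidable OMQA[$\mathcal Q$]-language over $(\mathscr D,\mathscr Q)$ that expresses every local $\mathcal{ALCF}$ TBox. Then for every monotone $K\in\mathrm{coNP}$ there are $t\in T$, $n\ge0$ and a monotone projection $w\mapsto D_w$ such that*
$$w\in K\iff(D_w,q_n)\in M(t)\qquad\text{for all }w.$$
*In particular, some $q_n$ has coNP-hard data complexity under some theory of $\mathcal L$.*

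By Lemma 1, the theorem applies to every decidable language that expresses all FO-rewritable $\mathcal{ALCF}$ TBoxes. It is tight, because $\mathcal{ALCF}$ is such a language and has data complexity in coNP.

**Corollary 3.** *Let $\mathscr D$, $\mathscr Q$ and $\mathcal Q$ be as in Theorem 2, and let $\mathcal H$ be a DL containing $\mathcal{ALCF}$.*

1. *Let $\mathcal C\in\{\mathrm{FO},\mathrm{FO}(+,\times),\mathrm{Datalog}(\ne)\}$. No $\mathcal C$-rewritable language expresses all local $\mathcal{ALCF}$ TBoxes, and the $\mathcal C$-rewritable fragments of $\mathcal H$ have no universal member. The same holds with "AC$^0$-compilable" in place of "$\mathcal C$-rewritable".*
2. *If $\mathcal H$ has a decidable syntax and is contained in $\mathcal{SHIQ}$, then its PTIME-compilable fragments have a universal member iff $\mathrm P=\mathrm{NP}$.*

*Proof.* By Lemma 1, each local $\mathcal{ALCF}$ TBox forms a one-theory language in each of these families. So a universal member would express all of them, and Theorem 2 would apply to it.

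1. The databases $D_w$ with $|w|=k$ share one domain of polynomial size. On them, an FO$(+,\times)$-sentence or an AC$^0$-algorithm yields constant-depth circuits of polynomial size (Immerman 1999). Majority has no such circuits (Furst, Saxe, and Sipser 1984). A Datalog$(\ne)$ program yields monotone circuits of polynomial size (Afrati, Cosmadakis, and Yannakakis 1995). Bipartite perfect matching has none (Razborov 1985).

2. A universal member would solve non-3-colourability in polynomial time. Conversely, suppose P = NP. A fixed polynomial algorithm for SAT determinizes the algorithm of Glimm et al., by first finding its running time on the input and then its verdict. Hence $\mathcal H$ itself is PTIME-compilable, and it is universal. ∎

The idea behind Theorem 2 is that a local TBox can solve an arbitrarily long initial segment of $K$ with each query $q_n$.

**Proposition 4.** *Let $K\in\mathrm{coNP}$ be monotone. There are $\mathscr D_0$-databases $D_{n,w}$, computable from $n$ and $w$, with the following properties.*

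1. *For each $n$, the map $w\mapsto D_{n,w}$ is a monotone projection, and the facts that depend on $w$ are $B$-facts.*
2. *For every computable $f:\mathbb N\to\mathbb N$ there is a local $\mathcal{ALCF}$ TBox $\mathcal T_f$, with two functional roles, such that*
$$D_{n,w}\cup\mathcal T_f\vDash q_n\iff w\in K\qquad\text{whenever }|w|\le f(n).$$

It is essential that the databases do not depend on $f$. This allows the following diagonalization, in which, as in Ladner (1975), one waits for a candidate to make a mistake.

*Proof of Theorem 2.* Let $t_0,t_1,\dots$ be an effective enumeration of $T$, possibly with repetitions. Call $w$ an *error for $n$* if exactly one of $w\in K$ and $(D_{n,w},q_n)\in M(t_n)$ holds. This property is decidable.

Suppose every $n$ has an error, and let $f(n)$ be the length of a shortest one. Then $f$ is computable, so $\mathcal T_f$ is local and is expressed by some $t_n$. By Proposition 4, there is no error for $n$ of length $f(n)$, a contradiction. Hence some $n$ has no error, and we take $t=t_n$ and $D_w=D_{n,w}$. ∎

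### Truncating a Hard Problem by a Local TBox

It remains to prove Proposition 4. The TBox will recognize finite grids in the database and run a machine on them. Two devices come from Lutz and Wolter (2017): testing closed walks by guessing colours, and making auxiliary concepts invisible to queries.

The difficulty is that the grids are unbounded in size, whereas every query must have small supports. We overcome it by making the *only* visible consequence of a computation an infinite $G$-path. A grid with parameter $n$ already contains a $G$-path of length $n$, so a query of size at most $n$ gains nothing from that consequence. A given query therefore notices only finitely many parameters, and a timer bounds the relevant grids for each of them.

**Placing Triangles in a Database.** Let $v=v_0\cdots v_m$ be a word in $\mathtt u^*\mathtt b^*\square^+$. The *triangle* for $v$ has *side* $m$ and cells $(i,j)\in\mathbb N^2$ with $i+j\le m$. Its *index* is the number of letters $\mathtt u$ in $v$. The *label* of $(i,j)$ records three things:

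- whether the cell is *left*, meaning $i=0$;
- whether it is on the *rim*, meaning $i+j=m$;
- its *letter*, which is $v_i$ if $j=0$ and $*$ otherwise.

The schema $\mathscr D_0$ has a symbol $L_\lambda$ for each label $\lambda$ that occurs in some triangle. A *corner* label is a left label whose letter is not $*$. A triple of labels is *admissible* if it occurs in some triangle at cells $p$, $p+(1,0)$ and $p+(0,1)$.

A database is *clean* if $F$ and $G$ are partial functions in it and no constant has two labels. In a clean database, $c\cdot\pi$ denotes the end of the path from $c$ along a word $\pi\in\{F,G\}^*$, if this path exists. We encode four directions by the words
$$\alpha=FG,\qquad\beta=F^2G,\qquad\bar\alpha=F^3G,\qquad\bar\beta=F^4G.$$
A *placement* of a triangle in a clean database $D$ is a map $h$ from its cells to $adom(D)$ such that:

- **(P1)** $L_\lambda(h(p))\in D$, where $\lambda$ is the label of $p$.
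- **(P2)** If $p$ is not on the rim, then $\alpha$ leads from $h(p)$ to $h(p+(1,0))$ and $\bar\alpha$ leads back. Likewise, $\beta$ leads from $h(p)$ to $h(p+(0,1))$ and $\bar\beta$ leads back.
- **(P3)** If $v_i=\mathtt u$, then $h(i,0)\cdot G=h(i+1,0)$.

The *root* of the placement is $h(0,0)$. A cell $p$ is *marked* if $B(h(p))\in D$.

*Claim 1. In a clean database, placements are injective, and distinct placements have disjoint images.*

*Proof.* Start from $h(i,j)$. It takes exactly $i$ steps along $\bar\alpha$ to reach a left label, and then exactly $j$ steps along $\bar\beta$ to reach a corner label. So the constant determines $(i,j)$ and the root. The root determines $v$, by following $\alpha$ to the first rim label, and then it determines $h$ by (P2). ∎

**Simulating a Machine.** A *tiling system* consists of a finite set $\Gamma$ of tiles, each carrying a label, two relations $\mathit{Hor},\mathit{Ver}\subseteq\Gamma^2$, and a set $\Gamma_B\subseteq\Gamma$. A *tiling* of a placement assigns to each cell a tile with that cell's label. Horizontal neighbours must be related by $\mathit{Hor}$, vertical neighbours by $\mathit{Ver}$, and marked cells must receive tiles from $\Gamma_B$.

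Our machines are nondeterministic and have one tape, with cells $0,1,\dots$ and blank symbol $\square$. They start on cell $0$, accept only on cell $0$, and idle after accepting. A *reading* of a placement for $\mathtt u^n\mathtt b^k\square^r$ is a word $\mathtt u^nw'$ with $w'\in\{0,1\}^k$, where $w'_i=1$ whenever the $i$-th $\mathtt b$-cell is marked.

*Claim 2. For every machine there is a tiling system such that a placement of side $m$ has a tiling iff the machine accepts one of its readings within $m$ steps.*

*Proof.* We use the usual tableau. The *content* of a tape cell is its symbol, together with the state if the head is there. Besides its label, a tile records the old and new contents of one tape cell in one step. For each border of the cell, it also records the direction and state of a head crossing that border, if there is one.

We keep the tiles of two kinds. In the first, the head is present and performs a transition. In the second, the head is absent, the symbol is unchanged, and a head may enter through at most one border. The relation $\mathit{Hor}$ matches borders, and $\mathit{Ver}$ matches new contents with old contents. We impose three boundary conditions:

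- A tile whose letter is not $*$ has that letter as its old symbol, with $0$ or $1$ in place of $\mathtt b$. Its old content has the initial state if the label is a corner label, and no state otherwise.
- No head crosses the left border of a left tile.
- The old content of a left rim tile has the accepting state.

The set $\Gamma_B$ omits exactly the tiles with letter $\mathtt b$ and old symbol $0$.

An accepting run gives a tiling in which $(i,j)$ records step $j+1$ at tape cell $i$. Conversely, consider a tiling. By induction, row $j$ has at most one head, and if it has one, then rows $0,\dots,j$ describe a run of $j$ steps on a reading. No head can enter from outside, because the new content of a rim tile is never used. The cell $(0,m)$ shows that the run accepts. ∎

Since $K\in\mathrm{coNP}$, there are a machine $\mathbb M_K$ and a nondecreasing polynomial $\rho$, with $\rho(k)>k$, such that the following holds. The machine accepts $\mathtt u^nw'$ iff $w'\notin K$, and in that case it has an accepting run of fewer than $\rho(n+|w'|)$ steps.

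Given $f$, let $\mathbb M_f$ choose in its first step between running $\mathbb M_K$ and running a deterministic *timer*. The timer treats $0$ and $1$ as blanks, computes $\rho(n+f(n))$, waits at least that long, and accepts. So this branch accepts $\mathtt u^nw'$ after exactly $\theta(n)$ steps, where $\theta$ is computable and
$$\theta(n)>\rho(n+f(n)).$$
Fix the tiling system of $\mathbb M_f$. Call a constant *critical* if it is the root of a placement that has no tiling. By Claim 2,
$$\text{a placement of index $n$ with a critical root has side less than }\theta(n).\tag{$*$}$$

**Defining the TBox.** Let $\Pi=\{\alpha\bar\alpha,\ \beta\bar\beta,\ \bar\alpha G,\ \bar\beta\bar\alpha\beta\alpha\}$. We use the *auxiliary concepts* $\mathit{Ok}$, $\mathit{Crit}$, $\mathit{Ray}$, $\mathit{Tile}_\gamma$ for $\gamma\in\Gamma$, and $\mathit{Loop}_\pi,C^1_\pi,C^2_\pi,C^3_\pi$ for $\pi\in\Pi$.

These are not relation symbols. Each auxiliary concept $A$ is an abbreviation for $\exists E_A.\forall S.Z$, where $E_A$ and $S$ are new roles and $Z$ is a new unary symbol. Databases and queries are free to use $E_A$, $S$ and $Z$.

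The TBox $\mathcal T_f$ begins with the following axioms, for all labels $\lambda\ne\mu$, auxiliary concepts $A$, words $\pi\in\Pi$ and $i\in\{1,2,3\}$:
$$\mathrm{func}(F),\qquad\mathrm{func}(G),\qquad L_\lambda\sqcap L_\mu\sqsubseteq\bot,\tag1$$
$$\top\sqsubseteq\exists E_A.\top\sqcap\exists S.Z,\tag2$$
$$L_\lambda\sqsubseteq C^1_\pi\sqcup C^2_\pi\sqcup C^3_\pi,\qquad C^i_\pi\sqcap\exists\pi.C^i_\pi\sqsubseteq\mathit{Loop}_\pi.\tag3$$

To recognize placements, we add the following for each rim label $\mu$ and each admissible triple $(\lambda,\lambda',\lambda'')$:
$$\begin{gathered}L_\mu\sqsubseteq\mathit{Ok},\\ L_\lambda\sqcap\mathit{Loop}_{\alpha\bar\alpha}\sqcap\mathit{Loop}_{\beta\bar\beta}\sqcap\exists\alpha.(L_{\lambda'}\sqcap\mathit{Ok})\sqcap\exists\beta.(L_{\lambda''}\sqcap\mathit{Ok})\sqcap\mathit{Sq}\sqcap\mathit{Un}\sqsubseteq\mathit{Ok}.\end{gathered}\tag4$$
Here $\mathit{Sq}$ is $\exists\alpha\beta.\mathit{Loop}_{\bar\beta\bar\alpha\beta\alpha}$ if $\lambda'$ is not a rim label, and $\mathit{Un}$ is $\exists\alpha.\mathit{Loop}_{\bar\alpha G}$ if $\lambda$ has letter $\mathtt u$. Otherwise the respective conjunct is $\top$.

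To guess a tiling, we add the following for each corner label $\lambda$ and each tile $\gamma$ whose label is not a rim label:
$$L_\lambda\sqcap\mathit{Ok}\sqsubseteq\mathit{Crit}\sqcup\bigsqcup_{\delta\in\Gamma}\mathit{Tile}_\delta,\tag5$$
$$\mathit{Tile}_\gamma\sqsubseteq\Big(\forall\alpha.\bigsqcup_{(\gamma,\delta)\in\mathit{Hor}}\mathit{Tile}_\delta\Big)\sqcap\Big(\forall\beta.\bigsqcup_{(\gamma,\delta)\in\mathit{Ver}}\mathit{Tile}_\delta\Big).\tag6$$
For all tiles $\gamma\neq\delta$, all labels $\lambda$ other than that of $\gamma$, and all $\gamma'\in\Gamma\setminus\Gamma_B$, we add
$$\mathit{Tile}_\gamma\sqcap\mathit{Tile}_\delta\sqsubseteq\bot,\qquad\mathit{Tile}_\gamma\sqcap L_\lambda\sqsubseteq\bot,\qquad\mathit{Tile}_{\gamma'}\sqcap B\sqsubseteq\bot.\tag7$$
The last two axioms produce the infinite path:
$$\exists R.\mathit{Crit}\sqsubseteq\exists R.\mathit{Ray},\qquad\mathit{Ray}\sqsubseteq\exists G.\mathit{Ray}.\tag8$$

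*Claim 3. Let $D$ be clean. Interpret $\mathit{Loop}_\pi$ as $\{c:c\cdot\pi=c\}$, and $\mathit{Ok}$ as the least set of constants satisfying (4). Then every constant in $\mathit{Ok}$ with a corner label is the root of a placement.*

*Proof.* We define $h$ level by level, starting with the given constant at $(0,0)$. Level $k$ consists of the cells with $i+j=k$. Suppose $h$ is defined up to level $k$, its values are in $\mathit{Ok}$, and the cells below level $k$ have non-rim labels and satisfy (P2) and (P3).

Two adjacent cells on level $k$ are the $\alpha$- and $\beta$-successors of one cell on level $k-1$. By admissibility, either all the labels on level $k$ are rim labels or none is. In the first case we stop.

In the second case, each constant on level $k$ entered $\mathit{Ok}$ by the second axiom in (4). So it has $\alpha$- and $\beta$-successors in $\mathit{Ok}$, from which $\bar\alpha$ and $\bar\beta$ lead back. If such a constant $c$ has letter $\mathtt u$, then $\mathit{Un}$ gives $c\cdot\alpha\bar\alpha G=c\cdot\alpha$. Hence $c\cdot G=c\cdot\alpha$, as (P3) requires.

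These successors define level $k+1$, provided that
$$h(p+(1,0))\cdot\beta=h(p+(0,1))\cdot\alpha$$
for each $p$ on level $k-1$. Let $d=h(p)\cdot\alpha\beta$ be the left side. The backward steps give $d\cdot\bar\beta\bar\alpha=h(p)$, and $\mathit{Sq}$ gives $d\cdot\bar\beta\bar\alpha\beta\alpha=d$. So $d=h(p)\cdot\beta\alpha$, which is the right side.

The process stops, because $h(k+1,0)$ enters $\mathit{Ok}$ at an earlier stage than $h(k,0)$. By admissibility and induction, the label of $h(i,j)$ is left iff $i=0$, and its letter is $*$ iff $j>0$. Admissibility also puts the letters of the bottom row in the order $\mathtt u,\mathtt b,\square$. The last one is $\square$, since it belongs to a rim label. Thus (P1) holds too. ∎

**Computing Certain Answers.** Let $D$ be a clean database over any schema. For each fact $R(a,c)\in D$ with $c$ critical, add a *ray*: fresh elements $r_0,r_1,\dots$ with facts $R(a,r_0)$ and $G(r_i,r_{i+1})$ for all $i$. Call the result $D^+$.

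Next, give every element $d$ fresh children $d_A$, one for each auxiliary concept $A$, and a fresh child $d_S$. Add the facts $E_A(d,d_A)$, $S(d,d_S)$ and $Z(d_S)$, and repeat this at all new elements. Call the result $U(D)$. It consists of $D^+$ with a copy of one fixed tree attached to each element.

*Claim 4. If $D$ is clean and $q$ is a UCQ with $const(q)\subseteq adom(D)$, then $D\cup\mathcal T_f\vDash q$ iff $U(D)\models q$.*

*Proof.* It suffices to map $U(D)$ into every model of $D$ and $\mathcal T_f$, and to map some model into $U(D)$, by homomorphisms fixing $adom(D)$.

Let $I$ be any model. By (3), a labelled constant $c$ with $c\cdot\pi=c$ in $D$ satisfies $\mathit{Loop}_\pi$ in $I$. By (4) and induction from the rim, all constants in a placement satisfy $\mathit{Ok}$. If its root does not satisfy $\mathit{Crit}$, then (5)–(7) assign exactly one tile to each cell, and these tiles form a tiling. Hence every critical constant satisfies $\mathit{Crit}$. Axioms (8) now provide images for the rays, and axioms (2) provide images for the trees.

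For the other direction, we first treat the auxiliary concepts as unary symbols and choose their extensions in $D^+$.

- $\mathit{Loop}_\pi$ and $\mathit{Ok}$ are as in Claim 3.
- $C^1_\pi,C^2_\pi,C^3_\pi$ partition $adom(D)$ so that $c$ and $c\cdot\pi$ get different colours whenever $c\cdot\pi$ exists and differs from $c$. This is possible because each component of the graph of a partial function has at most one cycle.
- $\mathit{Crit}$ is the set of critical constants, and $\mathit{Ray}$ is the set of ray elements.
- We choose a tiling for each placement that has one, and define the sets $\mathit{Tile}_\gamma$ from these tilings. By Claim 1, the choices do not conflict.

Paths along $F$ and $G$ that start at constants stay in $D$. So (1) and (3)–(8) hold under this choice, with Claim 3 giving (5).

We now realize the chosen extensions. Attach trees to $D^+$ as in $U(D)$, but give each element $d$ a second fresh $S$-successor, which is not in $Z$ and is expanded in the same way. Omit this second successor exactly when $d=e_A$ for an element $e$ in the chosen extension of $A$. Call the result $I$.

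In $I$, the concept $\forall S.Z$ holds exactly at these exceptional elements. In particular, it fails at every constant, whatever facts about $E_A$, $S$ and $Z$ the database contains. Hence $\exists E_A.\forall S.Z$ has exactly the extension chosen for $A$.

The trees add no facts about $R$, $F$, $G$, $B$ or the labels. So (1) and (3)–(8) still hold on $D^+$, and they hold vacuously at the new elements. Axioms (2) hold by construction. Thus $I$ is a model. Folding each second $S$-successor onto the first gives a homomorphism from $I$ to $U(D)$. ∎

**Bounding the Supports.** We can now show that the computations do not destroy locality.

*Claim 5. $\mathcal T_f$ is local.*

*Proof.* Let $D$ be a support of a UCQ $q$, over any schemas. Put $k=\|q\|$ and $N=\max_{n<k}\theta(n)$. We find a support contained in $D$ with at most
$$\ell(k)=k\,(5N^2+k+2)$$
constants. This bound is computable.

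If $D$ is not clean, then two facts, with at most three constants, contradict (1). We keep these facts and one fact for each constant of $q$.

Suppose $D$ is clean. By Claim 4, $q$ holds in the substructure of $U(D)$ induced by some set $X\supseteq const(q)$ of at most $k$ elements. Let $X_0$ be the set of elements of $D^+$ whose trees meet $X$, where each tree includes its root. Then $|X_0|\le k$.

We collect a set $Y$ of constants. For each constant in $X_0$, take the constants of one fact containing it. For each ray that meets $X_0$, let $R(a,c)$ be the fact that created it. Let $h$ be the placement with root $c$, and let $n$ be its index.

- If $n<k$, take $a$ and all existing constants $h(p)\cdot F^i$ with $0\le i\le4$. By $(*)$, these are at most $5N^2+1$ constants.
- If $n\ge k$, take $a$ and $h(0,0),\dots,h(k-1,0)$.

Then $|Y|\le\ell(k)$, and $D'=D|_Y$ is clean. We map the substructure of $D^+$ induced by $X_0$ into $(D')^+$, keeping the constants fixed.

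In the first case above, $h$ is still a placement in $D'$, with the same marked cells. So $c$ is still critical and the ray is still present. We map it identically.

In the second case, let $r_{i_0},\dots,r_{i_l}$ be the elements of the ray that lie in $X_0$, with $i_0<\dots<i_l$. Since $l<k$, we can send $r_{i_j}$ to $h(j,0)$. The $G$-facts among these elements are preserved by (P3). If $r_0\in X_0$, it is sent to $c$, so the fact $R(a,r_0)$ is preserved too.

The map is therefore a homomorphism. Extend it by sending the tree of each element onto the tree of its image. This maps the substructure induced by $X$ into $U(D')$ and fixes $const(q)$. Hence $U(D')\models q$, and $D'$ is a support by Claim 4. ∎

*Proof of Proposition 4.* Let $m=\rho(n+|w|)$, and take the triangle for $\mathtt u^n\mathtt b^{|w|}\square^{m+1-n-|w|}$. The constants of $D_{n,w}$ are its cells, four further constants $p^1,\dots,p^4$ for each cell $p$, and one constant $a$. The facts are:

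- the label of each cell $p$, and an $F$-path $p,p^1,p^2,p^3,p^4$;
- $G$-edges from $p^1,p^2,p^3,p^4$ to $p+(1,0)$, $p+(0,1)$, $p-(1,0)$, $p-(0,1)$ respectively, whenever the target is a cell;
- $G((i,0),(i+1,0))$ for $i<n$;
- $R(a,(0,0))$;
- $B((n+i-1,0))$ for each $i\in\{1,\dots,|w|\}$ with $w_i=1$.

This database is clean and does not depend on $f$. Statement 1 is immediate.

For Statement 2, the TBox $\mathcal T_f$ is local by Claim 5. The identity map is a placement in $D_{n,w}$. The only $R$-edge of the database leads to $(0,0)$, and the maximal $G$-path from there has $n$ edges. The query $q_n$ requires $n+1$ edges. So $q_n$ holds in $U(D_{n,w})$ iff a ray was added, that is, iff $(0,0)$ is critical.

Let $|w|\le f(n)$. Then $m<\theta(n)$, so the timer does not accept within $m$ steps. By Claim 2, the cell $(0,0)$ is critical iff $\mathbb M_K$ accepts no word $\mathtt u^nw'$ with $w'\ge w$. This says that every $w'\ge w$ is in $K$, which by monotonicity is equivalent to $w\in K$. Claim 4 completes the proof. ∎

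## Locality as the Borderline

The positive result of Zhang et al. (2020) concerns ontologies that are $\ell$-local for some $\ell$ in a decidable class $\mathsf F$ of bound functions, given by programs. We show that no choice of $\mathsf F$ reaches all FO-rewritable $\mathcal{ALCF}$ TBoxes. We then show that, for CQs, fixing $\mathsf F$ removes the lower bound of Theorem 2.

### No Common Locality Bound

**Theorem 5.** *For every decidable class $\mathsf F$ of bound functions there is an FO-rewritable $\mathcal{ALCF}$ TBox $\mathcal T$ such that $[\![\mathcal T]\!]^{\mathrm{ACQ}}_{\mathscr D_0,\mathscr Q_0}$ is not $\ell$-local for any $\ell\in\mathsf F$.*

*Proof.* We may assume that $\mathsf F$ is nonempty, and enumerate it as $\ell_0,\ell_1,\dots$. Apply Proposition 4 with $K=1^*$ and $f(n)=\ell_n(\|q_n\|)+1$. The TBox $\mathcal T_f$ is FO-rewritable by Lemma 1.

The database $D_{n,1^{f(n)}}$ is a support of $q_n$. It ceases to be one when any of its $f(n)$ $B$-facts is deleted. So every support inside it has at least $f(n)$ constants, and the ontology is not $\ell_n$-local. ∎

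*Remark 1.* The situation differs for single-head existential rules over unary and binary symbols. If such a rule set is FO-rewritable, then its minimal supports have size linear in the query (Ostropolski-Nalewaja et al. 2022).

### Rewritable Languages for Bounded Supports

Fix any schemas $\mathscr D$ and $\mathscr Q$. Let $s$ be a computable function that assigns a number to each pair of a $\mathcal{SHIQ}$ TBox and a CQ. Call $\mathcal T$ *$s$-bounded* if, in $[\![\mathcal T]\!]^{\mathrm{CQ}}_{\mathscr D,\mathscr Q}$, every support of a query $q$ contains one with at most $s(\mathcal T,q)$ constants.

**Theorem 6.** *There is an FO-rewritable OMQA[CQ]-language over $(\mathscr D,\mathscr Q)$ that expresses every $s$-bounded $\mathcal{SHIQ}$ TBox.*

Simply discarding large supports may violate the closure conditions of Definition 1. So we add the queries one at a time, an approach also taken by Zhang et al. We stop as soon as a new query would change an earlier answer.

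*Proof.* A *rule* is a pair $(D_0,p)$ of a database and a CQ with $const(p)\subseteq adom(D_0)$. Let $\Sigma$ be a finite set of rules and $D$ a database. For each $(D_0,p)\in\Sigma$ and each injective homomorphism $g:D_0\to D$, take the atoms of $p$, with constants replaced according to $g$ and variables replaced by fresh elements. Let $\Sigma(D)$ be the union of these sets of facts, and put
$$O_\Sigma=\{(D,q):const(q)\subseteq adom(D)\text{ and }\Sigma(D)\models q\}.$$
This is a decidable OMQA[CQ]-ontology. A match of $q$ uses at most $\|q\|$ rule applications. So the size of the minimal supports of $q$ has a bound computable from $\Sigma$ and $q$.

Let $p_0,p_1,\dots$ enumerate the CQs over $\mathscr Q$, and let $\mathcal T$ be any $\mathcal{SHIQ}$ TBox. Let $\Sigma_j$ consist of the rules $(D_0,p_i)$ such that $i\le j$ and $D_0$ is a support of $p_i$ under $\mathcal T$ with at most $s(\mathcal T,p_i)$ constants. We take these supports up to renaming of the constants outside $const(p_i)$. Then $\Sigma_j$ is finite and computable. Write $O_j$ for $O_{\Sigma_j}$. Since TBoxes contain no constants,
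$$O_0\subseteq O_1\subseteq\dots\subseteq[\![\mathcal T]\!]^{\mathrm{CQ}}_{\mathscr D,\mathscr Q}.$$

Call $j$ *stable* if each of $p_0,\dots,p_j$ has the same supports in $O_j$ as in $O_{j+1}$. This is decidable, by the bounds on minimal supports. Let $j^*$ be the least unstable index, or $\infty$ if there is none. The theories of our language are the $\mathcal{SHIQ}$ TBoxes, with the semantics
$$M(\mathcal T)=\bigcup_{j\le j^*}O_j.$$
As the union of a chain of ontologies, this is an ontology. On the query $p_i$, it agrees with $O_{\min(i,j^*)}$, and the index $\min(i,j^*)$ is computable from $\mathcal T$ and $i$. By Lemma 1, the language is FO-rewritable.

If $\mathcal T$ is $s$-bounded, then $O_j$ agrees with $[\![\mathcal T]\!]^{\mathrm{CQ}}_{\mathscr D,\mathscr Q}$ on $p_0,\dots,p_j$. So every index is stable, and $M(\mathcal T)=[\![\mathcal T]\!]^{\mathrm{CQ}}_{\mathscr D,\mathscr Q}$. ∎

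**Corollary 7.** *Over any schemas, each of the following classes is expressed by a single FO-rewritable OMQA[CQ]-language:*

1. *the $\mathcal{SHIQ}$ TBoxes that are $\ell$-local for some $\ell$ in a given decidable class $\mathsf F$;*
2. *the FO-rewritable $\mathcal{ALCI}$ TBoxes.*

*Proof.* 1. The construction in Theorem 6 is uniform in $s$. Use the pairs $(\ell,\mathcal T)$ with $\ell\in\mathsf F$ as theories, and put $s(\mathcal T,q)=\ell(\|q\|)$.

2. Consider queries given by an $\mathcal{ALCI}$ TBox, a data schema and a UCQ with answer variables. For these, FO-rewritability is decidable and coincides with UCQ-rewritability (Feier, Kuusisto, and Lutz 2019). Containment is decidable too (Bourhis and Lutz 2016), so a UCQ-rewriting can be found by search whenever one exists.

Given $\mathcal T$ and $q$, turn the constants of $q$ into answer variables. If $\mathcal T$ is in $\mathcal{ALCI}$ and the resulting query has a UCQ-rewriting $\varphi$, put $s(\mathcal T,q)=\|\varphi\|+2\|q\|$. Otherwise put $s(\mathcal T,q)=0$.

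If $\mathcal T$ is an FO-rewritable $\mathcal{ALCI}$ TBox, the first case always applies. Indeed, we can combine the rewritings for the finitely many equality patterns of the answer variables. A match of $\varphi$, together with one fact for each constant of $q$, gives a support within the bound. So $\mathcal T$ is $s$-bounded. ∎

*Remark 2.* Corollary 7 shows that Theorem 2 needs functional roles. Unless P = NP, it also needs non-Horn axioms, because CQ answering in Horn-$\mathcal{SHIQ}$ has PTIME data complexity (Eiter et al. 2008).

## Concluding Remarks

We have shown that, under the unique name assumption and over schemas containing $\mathscr D_0$ and $\mathscr Q_0$, the nonexistence of universal languages already arises for $\mathcal{ALCF}$ TBoxes. A decidable language must either omit a first-order rewritable TBox or accept the coNP-hardness of the full logic. For conjunctive queries, a computable bound on supports avoids this choice, and such a bound is available for $\mathcal{ALCI}$. We have not determined what happens with a single functional role, or whether the languages of Corollary 7 can be chosen as fragments of the respective logics.
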